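# Temporally consistent landmarking supermodels: an impossibility theorem and a classification of links

Claude

*Autonomous unpublished manuscript*

## Summary

A landmarking supermodel specifies a survival regression at every prediction time. It is temporally consistent, in the sense of Jewell and Nielsen, if earlier predictions are conditional means of later ones. We study when this is possible for covariates that evolve continuously. First, we prove that a model which is linear on the log-hazard, complementary log-log or logit scale is temporally consistent only if new covariate information never changes its predictions. This holds for any number of covariates, for baselines and coefficients that vary smoothly with both landmark and horizon, and for every continuous semimartingale covariate process, Markov or not. The proof combines stochastic calculus with the Ax–Schanuel theorem. Second, we determine all regular links for which a landmark transformation model escapes this conclusion. They form a two-parameter family of confluent hypergeometric functions, with the proportional hazards and proportional odds links as limits. Each such link determines the form of the baseline and the dynamics of the risk score.

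*Some key words:* Ax–Schanuel theorem; Dynamic prediction; Joint modeling; Landmarking; Martingale; Transformation model.

## 1. Introduction

In dynamic prediction, a survival curve is issued repeatedly as a subject's covariates evolve. Joint modeling derives these curves from a single probability law for the covariates and the event. Landmarking specifies them directly, with one regression for each landmark time, and a supermodel lets the regression parameters vary smoothly with the landmark (Zheng & Heagerty, 2005; Van Houwelingen, 2007). Nothing in this construction guarantees that today's prediction is the average of the predictions that may be issued tomorrow. That requirement is the consistency condition of Jewell & Nielsen (1993). Sandqvist (2026) treats its possible failure as a principal objection to landmarking and as a reason to replace landmark Cox models by boosted trees.

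Existing evidence on the condition comes mostly from particular data-generating mechanisms. Putter & Van Houwelingen (2017) relate landmark coefficients to those of a Cox model with time-dependent covariates, and Suresh et al. (2017) study the landmark hazards implied by an illness-death model. Such calculations suggest letting the covariate effects depend on the horizon as well as the landmark; see also Putter & Van Houwelingen (2022). In the other direction, Zhu et al. (2019) and Li et al. (2023) construct joint distributions under which a family of landmark regressions holds simultaneously. These results leave two questions open. Can a sufficiently flexible model of the usual type satisfy the Jewell–Nielsen condition for some continuously evolving biomarker? If not, which regression models can?

A parallel problem arises in finance, where survival curves correspond to bond prices and consistency to absence of arbitrage (Heath et al., 1992; Björk & Christensen, 1999). Negative results are known for specific families of curves (Filipović, 1999, 2000; Bayraktar et al., 2005). Affine structure is known to be forced when a model must accommodate an open set of initial curves (Filipović & Teichmann, 2003) or, for futures prices, every diffusion coefficient (Krühner & Xu, 2023). These results do not settle the landmarking question. There the basis functions are arbitrary, and a single covariate process, however degenerate, would suffice to make a model consistent.

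We answer both questions. Theorem 1 shows that no finite-dimensional regression on the log-hazard, complementary log-log or logit scale can update consistently with a continuous semimartingale covariate. Theorem 2 identifies all regular transformation models that can. The resulting models have the simple form of a supermodel with one baseline hazard, and they are also exact joint models. An elementary proposition treats tree ensembles. All results concern the population-level model and do not depend on how it is fitted.

## 2. Landmark models

### 2.1. Model specification

Let $\tau>0$ be an event time, let $Y(s)=1(\tau>s)$, and fix a horizon $T<\infty$. Let $W(s)\in\mathbb R^p$ be the covariate vector used at landmark $s$, stopped at $\tau$. It may contain baseline variables, nonlinear transformations, interactions and summaries of the history. Both $Y$ and $W$ are adapted to a filtration $(\mathcal H_s)$ satisfying the usual conditions. There is no censoring, since the question concerns the underlying population.

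A landmark model is a function $\pi(t,s,w)$, and
$$\pi_s(t)=\pi\{t,s,W(s)\},\qquad 0\le s\le t\le T,$$
is the predicted probability of surviving beyond $t$. For subjects at risk at $s$, we require $t\mapsto\pi_s(t)$ to be positive, continuous and strictly decreasing, with $\pi_s(s)=1$. When it exists, $\lambda(t,s,w)=-\partial_t\log\pi(t,s,w)$ is the model's future conditional hazard.

The model is *temporally consistent* if
$$E\{Y(s)\pi_s(t)\mid\mathcal H_r\}=Y(r)\pi_r(t),\qquad 0\le r\le s\le t\le T. \tag{1}$$
Equivalently, $P(\tau>t\mid\mathcal H_s)=Y(s)\pi_s(t)$ for all $s\le t$. The model is *static* if, for all $s\le t$,
$$\pi_s(t)=\pi_0(t)/\pi_0(s)\quad\text{almost surely on }\{\tau>s\}.$$
A static model merely conditions its baseline prediction on survival, so covariate information acquired after time zero has no effect.

**Remark 1 (Markovian information).** Sandqvist (2026) defines the true future conditional hazard by conditioning on the current value $W(s)$. The resulting predictions satisfy (1) precisely when $W(s)$ carries all the information in $\mathcal H_s$ about the survival of a subject at risk. This is the case if $(Y,W)$ is Markov. Without such sufficiency, a regression on $W(s)$ can be correct at each landmark separately while (1) fails.

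### 2.2. Regression structure

Let $\eta(t,s,w)=\beta(t,s)^{\mathsf T}w$. A constant component of $w$ provides a baseline that depends freely on $(t,s)$. We consider three scales:
$$\log\lambda(t,s,w)=\eta(t,s,w), \tag{2}$$
$$\log\{-\log\pi(t,s,w)\}=\eta(t,s,w), \tag{3}$$
$$\log\frac{1-\pi(t,s,w)}{\pi(t,s,w)}=\eta(t,s,w). \tag{4}$$
Model (2) is the landmark Cox model with landmark-specific baselines and time-varying effects. Models (3) and (4) are the usual specifications for direct regression of survival probabilities (Nicolaie et al., 2013; Maziarz et al., 2017).

**Assumption 1 (Smooth coefficients).** The function $\beta$ is continuously differentiable on $\{0\le s<t\le T\}$ and infinitely differentiable away from finitely many straight lines.

This permits, for example, cubic splines in $s$, $t$ and $t-s$.

We also consider landmark transformation models (Zhu et al., 2019), written as
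$$\pi_s(t)=G\{\Lambda(t,s)Z(s)\},\qquad Z(s)=z\{s,W(s)\}\in(0,\infty). \tag{5}$$
The risk score $z$ is unrestricted. We call $G$ the link. The choices $G(x)=e^{-x}$ and $G(x)=(1+x)^{-1}$ give proportional hazards and proportional odds.

**Assumption 2 (Regular link and baseline).** The function $G:[0,\infty)\to(0,1]$ is infinitely differentiable, is real analytic on $(0,\infty)$, and satisfies $G(0)=1$, $G'(0)=-1$ and $G'<0$. The function $\Lambda$ is infinitely differentiable on $\{0\le s\le t\le T\}$, with $\Lambda(s,s)=0$ and $\partial_t\Lambda>0$.

Once $G'(0)$ is finite and nonzero, its value is a normalization. The assumption makes the predicted hazard at the landmark positive and finite.

## 3. Consistency properties

We begin with an elementary result that requires nothing of the covariate paths.

**Proposition 1 (Trees and common baselines).** *Suppose that either*

*(a) for each $s$, the function $t\mapsto\lambda(t,s,w)$ is piecewise constant on a finite grid that does not depend on $w$; or*

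*(b) $\lambda(t,s,w)=\lambda_0(t)z(s,w)$.*

*If the model is temporally consistent, then it is static.*

The proof is in Section B of the supplementary material. Case (a) contains every member of the tree sieves of Sandqvist (2026), so a non-static model of that kind can satisfy (1) only in the limit. Case (b) contains boosted trees of depth one and the common-baseline supermodel of Van Houwelingen (2007).

In both cases the shape of the hazard in $t$ is rigid, and one might hope to repair the defect with horizon-dependent coefficients and additional covariates. The first main result rules this out.

**Theorem 1 (Impossibility).** *Suppose that Assumption 1 holds and that $W$ is a continuous semimartingale. If a model of the form (2), (3) or (4) is temporally consistent, then it is static.*

There is no Markov assumption, no condition on the support of $W(s)$, and no nondegeneracy or absolute continuity condition on its quadratic variation. By Remark 1, all three models are therefore misspecified for every Markov diffusion marker whose fluctuations affect the prognosis. Adding finitely many smooth functions of the marker as covariates does not help.

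The proof, in Section C, finds two obstructions. The first is local. Condition (1) forces $e^\eta$ to satisfy a polynomial equation with coefficients built from $\beta$ and its derivatives. The Ax–Schanuel theorem then shows that $W$ can diffuse only in directions whose effect is constant in the horizon. The second obstruction excludes these remaining directions. On the logit scale it is again algebraic. On the other two scales, the predicted cumulative hazard would have to be a time-changed Feller diffusion that reaches zero with positive probability.

**Remark 2 (Sliding windows).** If predictions are issued only for $t\le s+h$, Theorem 1 applies on each interval $[r,r+h]$, conditionally on $\tau>r$. Shortening the prediction window therefore does not restore consistency.

We next ask whether another link can do so. For $\kappa,\mu>0$, let $V$ be gamma distributed with shape $\kappa$ and mean one, and define
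$$G_{\kappa\mu}(x)=E\Big\{\Big(1-\frac{xV}{\mu}\Big)_+^{\mu}\Big\}
=\frac{\Gamma(\mu+1)}{\Gamma(\kappa+\mu+1)}\Big(\frac{\kappa\mu}{x}\Big)^{\kappa}{}_1F_1\Big(\kappa;\kappa+\mu+1;-\frac{\kappa\mu}{x}\Big), \tag{6}$$
where the second expression applies for $x>0$.

The corresponding joint model is as follows. Let $\Lambda_0$ be infinitely differentiable, with $\Lambda_0(0)=0$ and $\Lambda_0'>0$. Let $Z(0)>0$, a standard Brownian motion $B$ and a unit exponential variable $\mathcal E$ be independent. Set
$$\begin{gathered}
\xi(u)=\log Z(0)+\Big(\frac1\mu-\frac1\kappa\Big)u+\Big(\frac{2}{\kappa\mu}\Big)^{1/2}B(u),\qquad \int_0^{U(s)}e^{-\xi(u)}\,du=\Lambda_0(s),\\
\tau=\inf\{s:U(s)\ge\mathcal E\},\qquad Z(s)=e^{\xi\{U(s)\}}\quad(s<\tau).
\end{gathered} \tag{7}$$
Here $U(s)=\infty$ if its defining equation has no solution. Before $\tau$ we have $U(s)=\int_0^sZ\,d\Lambda_0$. Thus (7) is a Cox model with time-dependent hazard $\Lambda_0'(s)Z(s)$. Its linear predictor is a Brownian motion with drift, run on the clock of the subject's own cumulative hazard.

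**Theorem 2 (Classification of links).**

*(i) Suppose that Assumption 2 holds, that $Z$ has continuous paths on $[0,\tau\wedge T)$, and that $Z(0)$ is not almost surely constant. If model (5) is temporally consistent and not static, then $G=G_{\kappa\mu}$ for some $\kappa,\mu>0$. Moreover,*
$$\Lambda(t,s)=m(s)\{\Lambda_0(t)-\Lambda_0(s)\},$$
*where $\Lambda_0=\Lambda(\cdot,0)$ and $m$ is smooth and positive. On $[0,T)$, the process $mZ$ killed at $\tau$ has the law defined by (7).*

*(ii) Conversely, $G_{\kappa\mu}$ satisfies Assumption 2 for all $\kappa,\mu>0$. For every $\Lambda_0$ and every law of $Z(0)$, model (7) satisfies, in its own filtration,*
$$P(\tau>t\mid\mathcal H_s)=Y(s)\,G_{\kappa\mu}\big[\{\Lambda_0(t)-\Lambda_0(s)\}Z(s)\big]. \tag{8}$$
*These predictions are temporally consistent and not static.*

The proof is in Section D. The Markov property, the semimartingale property and the common baseline are all conclusions of part (i).

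The formula in part (ii) is known in other settings. Process (7) is a time change of the type introduced by Lamperti (1972), and it is the $3/2$ diffusion whose bond prices were computed by Ahn & Gao (1999). Representation (6) corresponds to the beta–gamma identity of Yor (1992). The new assertion is part (i), that there are no other solutions.

**Remark 3 (Classical links as limits).** As $\mu\to\infty$, the link $G_{\kappa\mu}(x)$ converges to $(1+x/\kappa)^{-\kappa}$, the odds-rate family of Dabrowska & Doksum (1988). This gives proportional odds at $\kappa=1$ and proportional hazards as $\kappa\to\infty$. The variance parameter $2/(\kappa\mu)$ in (7) vanishes in these limits. The classical links therefore correspond to a marker without random fluctuations.

## 4. Examples

The following affine models (Cox et al., 1985; Duffie & Kan, 1996; Filipović, 2001) show the role of the hypotheses of Theorem 1. In each, the hazard is $Z(s)$ and the survival formula follows from the backward equation.

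*Example 1 (Jumps).* Let $Z$ take values in the positive integers and jump from $z$ to $z+1$ at rate $\rho z$. Then
$$\pi_s(t)=\exp\{-Z(s)\Lambda(t-s)\},\qquad \Lambda(u)=\log\frac{e^{(1+\rho)u}+\rho}{1+\rho},$$
because $\Lambda'=1+\rho(1-e^{-\Lambda})$. This is a consistent, non-static landmark Cox model with covariate $\log Z$. Continuity cannot be omitted from Theorem 1.

*Example 2 (Cure).* Let $dZ=(2Z)^{1/2}dB$, absorbed at zero. Then $\pi_s(t)=\exp\{-Z(s)\tanh(t-s)\}$. Hazards are proportional, but the linear predictor $\log Z$ reaches $-\infty$ with positive probability. Finiteness of the covariates cannot be omitted either.

*Example 3 (Additive hazards).* Let $dZ=ds+(2Z)^{1/2}dB$ with $Z(0)>0$, so that $Z$ stays positive. Then
$$\lambda(t,s,z)=\tanh(t-s)+z/\cosh^2(t-s).$$
The conclusion of Theorem 1 is thus false on the additive hazard scale.

## 5. Discussion

For continuously evolving covariates, the temporal inconsistency of models (2)–(4) cannot be removed by enlarging a finite basis. One must change the scale, or pass to an infinite-dimensional limit as Sandqvist (2026) does. Among regular transformation models, the only remedy is (8). It has two more parameters than the common-baseline Cox supermodel, and its future conditional hazard is explicit, so it can be inserted into the stacked likelihood used for supermodels. Since $-G_{\kappa\mu}'(x)/G_{\kappa\mu}(x)\sim\kappa/x$ as $x\to\infty$, its hazard ratios tend to one as the cumulative baseline hazard grows. We have not studied estimation in this model.

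The results concern exact consistency and give no lower bound on the size of a violation. In Example 2, absorption can have very small probability over a short horizon. Assumption 2 also excludes links that are degenerate at the origin, such as the probit link. Quantitative versions of Theorem 1, and its analogue for covariates that both diffuse and jump, remain open.

## Supplementary material

Section A contains two lemmas. Sections B, C and D contain the proofs of Proposition 1, Theorem 1 and Theorem 2.

### A. Preliminary lemmas

Suppose that (1) holds, and let $P^*=P(\cdot\mid\tau>T)$. This is the analogue of the forward measure in finance (Geman et al., 1995). Under $P^*$ we complete the filtration with the $P^*$-null sets. Since $P^*\ll P$, a $P$-semimartingale is also a $P^*$-semimartingale (Protter, 2005, Theorem II.2). Define
$$X_s(t)=\log\pi_s(t)-\log\pi_s(T).$$

**Lemma 1 (Conditioning on survival).** *Under $P^*$, the process $\exp X_s(t)$, $0\le s\le t$, is a martingale, and $1/\pi_s(T)$ is a supermartingale. If $X_s(t)=X_0(t)$ holds $P^*$-almost surely whenever $s<t<T$, then the model is static.*

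*Proof.* For $r\le s$ and nonnegative $\mathcal H_s$-measurable $R$, Bayes' formula and (1) give
$$E^*(R\mid\mathcal H_r)=E\{Y(s)\pi_s(T)R\mid\mathcal H_r\}/\pi_r(T).$$
The first two assertions follow by taking $R=\pi_s(t)/\pi_s(T)$ and $R=1/\pi_s(T)$. Both variables have $P^*$-mean at most $1/P(\tau>T)$.

For the last assertion, continuity extends the hypothesis to $t\in[s,T]$. Hence, $P^*$-almost surely,
$$\pi_s(t)=\exp\{X_s(t)-X_s(s)\}=\pi_0(t)/\pi_0(s).$$
Since $\pi_s(T)>0$, the measures $P$ and $P^*$ have the same null sets among the $\mathcal H_s$-measurable subsets of $\{\tau>s\}$. ∎

When $X(t)$ has continuous paths, Lemma 1 and Itô's formula imply that
$$X(t)+\tfrac12\langle X(t)\rangle\ \text{ is a local }P^*\text{-martingale}. \tag{S1}$$
In particular, $X(t)$ is constant if its quadratic variation vanishes.

The next lemma replaces assumptions on the support of the covariates. It says that analytic identities satisfied by a continuous semimartingale persist along arcs in every direction in which the process diffuses. Its deterministic part is a standard desingularization argument, of the kind used by Wilkie (1996).

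**Lemma 2 (Analytic arcs).** *Let $W$ be a continuous semimartingale in an open set $O\subseteq\mathbb R^p$, with $d\langle W\rangle=a\,dA$ for a continuous increasing process $A$. Let $\Phi$ be a countable family of smooth functions $\phi(s,w)$, each defined for $s$ in an open set and $w\in O$, and real analytic in $w$. Almost surely, the following holds for $dA$-almost every $s$.*

*For every $v$ in the range of $a_s$, there is a real analytic arc $w(\zeta)$ with $w(0)=W(s)$ and $w'(0)=v$, such that $\phi\{s,w(\zeta)\}\equiv0$ for every $\phi\in\Phi$ that is defined at $s$ and satisfies $\phi\{s,W(s)\}=0$.*

*Proof.* Let $\mathcal A$ be the countable set of polynomials, with integer coefficients, in the members of $\Phi$ and their $w$-derivatives. For $\phi\in\mathcal A$, the process $\phi\{s,W(s)\}$ is a continuous semimartingale on compact intervals of its domain. By the occupation times formula (Revuz & Yor, 1999, Corollary VI.1.6), its quadratic variation does not charge its zero set. Therefore, almost surely and for $dA$-almost every $s$,
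$$\phi\{s,W(s)\}=0\quad\Longrightarrow\quad a_s\nabla\phi\{s,W(s)\}=0\qquad(\phi\in\mathcal A). \tag{S2}$$

Fix such an $s$, put $w_0=W(s)$, and let $\mathcal I$ consist of the members of $\mathcal A$ that are defined at $s$ and vanish at $w_0$. Choose $\phi_1,\dots,\phi_k\in\mathcal I$ whose gradients at $w_0$ form a basis for the span of all such gradients. Near $w_0$, their common zero set is a connected analytic manifold $\mathcal M$. By (S2), $v$ is tangent to $\mathcal M$. It suffices to show that every $\phi\in\mathcal I$ vanishes on $\mathcal M$.

Relabel the coordinates so that $\partial(\phi_1,\dots,\phi_k)/\partial(w_1,\dots,w_k)$ is invertible at $w_0$. For $j>k$, define
$$D_j\phi=\det\frac{\partial(\phi_1,\dots,\phi_k,\phi)}{\partial(w_1,\dots,w_k,w_j)}.$$
These vector fields annihilate $\phi_1,\dots,\phi_k$ and form a frame for the tangent bundle of $\mathcal M$ near $w_0$. If $\phi\in\mathcal I$, then $D_j\phi\in\mathcal A$, and $D_j\phi(w_0)=0$ by the choice of $\phi_1,\dots,\phi_k$. Thus each $D_j$ maps $\mathcal I$ into itself. All iterated derivatives of $\phi$ along $\mathcal M$ therefore vanish at $w_0$, and analyticity gives $\phi=0$ on $\mathcal M$. ∎

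We also use the following result of Ax (1971).

**Ax–Schanuel theorem.** *If $y_1,\dots,y_n\in\zeta\,\mathbb C[[\zeta]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

### B. Proof of Proposition 1

Fix $s<T$. In both cases, $[s,T]$ is a finite union of intervals $[t_1,t_2]$ on each of which, for almost every $t$,
$$\lambda\{t,0,W(0)\}=\ell(t)Z_0,\qquad\lambda\{t,s,W(s)\}=\ell(t)Z_s.$$
Here $\ell$ is deterministic, and the random variables $Z_0$ and $Z_s$ do not depend on $t$. Put $R=Y(s)\pi_s(t_1)$ and $x=\int_{t_1}^t\ell(u)\,du$. By (1),
$$E(Re^{-xZ_s}\mid\mathcal H_0)=\pi_0(t_1)e^{-xZ_0}$$
for all sufficiently small $x\ge0$. Using this identity at $0$, $x$ and $2x$ gives
$$E\{R(e^{-xZ_s}-e^{-xZ_0})^2\mid\mathcal H_0\}=0.$$
Hence $Z_s=Z_0$ on $\{\tau>s\}$. The two hazards agree almost everywhere on $[s,T]$, so the model is static. ∎

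### C. Proof of Theorem 1

We work under $P^*$. The only property of $W$ that we use is that it is a continuous $P^*$-semimartingale on $[0,T)$.

**Step 1: the drift equation.** Choose a continuous increasing process $A$ such that
$$dW=b\,dA+dM,\qquad d\langle M\rangle=a\,dA,\qquad ds=a_0\,dA,$$
where $M$ is a continuous local martingale. Write $X_s(t)=H\{t,s,W(s)\}$. For model (2), $H=\int_t^Te^{\eta(u,s,w)}du$. For models (3) and (4),
$$H=g\{\eta(t,s,w)\}-g\{\eta(T,s,w)\},$$
with $g(\eta)=-e^\eta$ and $g(\eta)=-\log(1+e^\eta)$, respectively. By (S1) and Itô's formula, almost surely and for $dA$-almost every $s$,
$$a_0\partial_sH+b^{\mathsf T}\nabla H+\tfrac12\operatorname{tr}(a\nabla^2H)+\tfrac12\nabla H^{\mathsf T}a\nabla H=0. \tag{S3}$$
This holds first for rational $t\in(s,T)$ and then, by continuity, for all $t\in(s,T)$.

Call a finite product of the functions $\partial_t^j\beta_i$ and $\partial_t^j\partial_s\beta_i$ a *monomial*, the empty product being one. Let $\Phi$ be the countable family of all determinants
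$$\det\big[m_j(t_i,s)\,h_j\{e^{\eta(t_i,s,w)}\}\big]_{i,j},$$
where the $t_i$ are rational, the $m_j$ are monomials, and each $h_j(x)$ is one of $1$, $x$, $x^2$, $1/x$ and $x/(1+x)$. Each determinant is defined on the open set of $s$ for which $\beta$ is smooth near all the points $(t_i,s)$.

In Steps 2–4 we fix an outcome and a time $s$ at which (S3) and the conclusion of Lemma 2 hold. After discarding finitely many values of $s$, we may assume that $\beta$ is smooth near $(t,s)$ for all but finitely many $t\in(s,T)$. We suppress $s$ and define the following functions of $t$:
$$x=e^{\eta\{t,s,W(s)\}},\qquad\sigma=a^{1/2}\beta,\qquad f_0=a_0(\partial_s\beta)^{\mathsf T}W(s)+b^{\mathsf T}\beta.$$
Let $\mathcal R$ be the real linear span of the monomials. It is a ring, it is closed under differentiation in $t$, and it contains $\log x$, $f_0$ and the components of $\sigma$. Call an open subinterval of $(s,T)$ *regular* if $\beta$ is smooth near each of its points and $\sigma$ has no zero in it.

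**Step 2: an algebraic relation.** We claim that every regular interval has a subinterval $I$ on which
$$R_0+R_1x+R_2x^2=0, \tag{S4}$$
with $R_0,R_1,R_2\in\mathcal R$ not all identically zero on $I$.

For models (3) and (4), equation (S3) reads
$$g'(\eta)f+\tfrac12\{g''(\eta)+g'(\eta)^2\}|\sigma|^2=\gamma, \tag{S5}$$
where $\gamma$ does not depend on $t$ and $f=f_0-g'\{\eta(T)\}\sigma(T)^{\mathsf T}\sigma$. The function $f$ is a linear combination of the components of $\beta$ and $\partial_s\beta$. In the two cases, (S5) becomes
$$\tfrac12|\sigma|^2(x^2-x)-fx-\gamma=0,\qquad \tfrac12|\sigma|^2(x^2-x)-fx(1+x)-\gamma(1+x)^2=0.$$
The first polynomial has leading coefficient $|\sigma|^2/2$. The second takes the value $|\sigma|^2$ when its argument is $-1$. Both relations are therefore nontrivial.

For model (2), differentiate (S3) in $t$ and divide by $-x$. With $J(t)=-\int_t^T\sigma x\,du$ and $f=f_0+|\sigma|^2/2\in\mathcal R$, this gives
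$$\sigma^{\mathsf T}J=f,\qquad J'=\sigma x. \tag{S6}$$
Pass to a subinterval on which the span of the components of $\sigma$ has the smallest possible dimension $l\ge1$. Apply a constant orthogonal transformation to $\sigma$ and $J$ so that only the first $l$ components of $\sigma$ are nonzero there, and discard the other components. This preserves (S6).

The remaining components are linearly independent on every subinterval. Smooth functions whose Wronskian vanishes identically are linearly dependent on some subinterval. We may therefore shrink the interval so that the Wronskian of $\sigma_1,\dots,\sigma_l$ has no zero.

Since $x'=\eta'x$, repeated differentiation of (S6) gives
$$(\sigma^{(j)})^{\mathsf T}J=f^{(j)}+r_jx\qquad(j=0,\dots,l-1),$$
with $r_j\in\mathcal R$ and $r_0=0$. Solving this system yields
$$J=\rho_0+\rho_1x,\qquad\sigma^{\mathsf T}\rho_1=0,$$
where the components of $\rho_0$ and $\rho_1$ are elements of $\mathcal R$ divided by the Wronskian. One more differentiation gives
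$$\rho_0'=(\sigma-\rho_1'-\eta'\rho_1)\,x.$$
If the bracket is not identically zero, clearing denominators in one component gives (S4). Otherwise $(\rho_1x)'=\sigma x$. Then $\rho_1$ is not identically zero, and
$$(|\rho_1|^2x^2)'=2x^2\rho_1^{\mathsf T}\sigma=0.$$
Hence $|\rho_1|^2x^2$ is a positive constant, and clearing denominators again gives (S4).

**Step 3: the diffusing directions have constant effects.** Let $v$ be in the range of $a$, let $w(\zeta)$ be the arc from Lemma 2, and put
$$y_t(\zeta)=\beta(t)^{\mathsf T}\{w(\zeta)-w(0)\}.$$
We claim that every regular interval has a subinterval on which the power series $y_t$ does not depend on $t$.

Take $I$ from Step 2, and choose monomials $m_1,\dots,m_N$ that are linearly independent on $I$ and span $R_0,R_1,R_2$ there. By (S4), the $3N$ functions $m_jx^i$, $i=0,1,2$, are linearly dependent on $I$. All determinants formed by evaluating them at $3N$ rational points of $I$ therefore vanish at $W(s)$, and hence along the arc.

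Consider the corresponding matrix along the arc, with rows indexed by $I\cap\mathbb Q$. Its rank over the field of meromorphic germs at $\zeta=0$ is less than $3N$. After clearing denominators in a kernel vector, we obtain convergent power series $C_{ij}(\zeta)$, not all zero, such that
$$\sum_{i=0}^2\Big\{x(t)^i\sum_{j=1}^NC_{ij}(\zeta)m_j(t)\Big\}\big\{e^{y_t(\zeta)}\big\}^i=0. \tag{S7}$$
By continuity this holds for all $t\in I$. Since the $m_j$ are linearly independent, there is a subinterval $I'$ on which one of the three coefficients in (S7) is a nonzero power series for every $t$.

Let $K$ be the field generated over $\mathbb C$ by the $C_{ij}$ and the components of $w(\zeta)$. Its transcendence degree is at most $3N+p$. For every $t\in I'$, the series $y_t$ belongs to $K$, and $e^{y_t}$ is algebraic over $K$ by (S7). By the Ax–Schanuel theorem, the set $\{y_t:t\in I'\}$ spans a finite-dimensional vector space over $\mathbb Q$. It is therefore countable. Each Taylor coefficient of $y_t$ is then a continuous function of $t\in I'$ with countable range, and so is constant. This proves the claim.

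In particular, $\beta(t)^{\mathsf T}v=y_t'(0)$ is constant on $I'$. Each component of $\sigma$ has the form $\beta^{\mathsf T}v$, with $v$ a column of $a^{1/2}$. Every subinterval of $(s,T)$ contains either a regular interval or an interval on which $\sigma=0$. The continuous derivative of each component of $\sigma$ thus vanishes on a dense set, and we conclude that
$$t\mapsto\beta(t,s)^{\mathsf T}v\ \text{ is constant on }(s,T]\text{ for every }v\text{ in the range of }a. \tag{S8}$$

**Step 4: the logit scale.** Consider model (4), and suppose that the constant vector $\sigma$ is nonzero. Dividing (S5) by $g'(\eta)=-x/(1+x)$ gives
$$|\sigma|^2\frac{x}{1+x}=f+\tfrac12|\sigma|^2+\gamma+\frac\gamma x.$$
Thus $x/(1+x)$ belongs to the finite-dimensional space $\mathcal U$ spanned by $1$, $1/x$ and the components of $\beta$ and $\partial_s\beta$.

Choose $v$ in the range of $a$ with $\beta^{\mathsf T}v\ne0$. By Step 3, there is an interval $I'$ on which $y_t=y$ does not depend on $t$, and $y'(0)\ne0$. Select a basis of $\mathcal U$ on $I'$ from the listed functions. The determinants formed from this basis and $x/(1+x)$ at rational points of $I'$ belong to $\Phi$ and vanish at $W(s)$. They therefore vanish along the arc.

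Along the arc, $x$ is replaced by $xe^{y(\zeta)}$, which only rescales $1/x$. Hence
$$\frac{x}{e^{-y(\zeta)}+x}\in\mathcal U\quad\text{on }I'$$
for all small real $\zeta$. However, $x$ is strictly increasing in $t$, so the functions $x/(c+x)$, $c>0$, are linearly independent on $I'$. This is a contradiction.

It follows that $\sigma=0$ for $dA$-almost every $s$, almost surely. Every $X(t)$ then has zero quadratic variation, and (S1) and Lemma 1 show that the model is static.

**Step 5: evolution of the shape in models (2) and (3).** Fix $s_0<t_0<T$. For $s\le s_0$ and $t\in[t_0,T]$, put
$$X_s=X_s(t_0)>0,\qquad k_s(t)=\frac{X_s(t)}{X_s},\qquad c_s=\int_0^s\frac{d\langle X\rangle}{2X}.$$
In both models, (S8) implies that $v^{\mathsf T}\nabla H=(\beta^{\mathsf T}v)H$ for $v$ in the range of $a$, with a factor that does not depend on $t$. The semimartingale $k(t)$ therefore has zero quadratic variation, and so has finite variation. Applying (S1) to $X$ and to $k(t)X$ and comparing finite variation parts gives
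$$X\,dk=\tfrac12k(1-k)\,d\langle X\rangle,\qquad\text{that is,}\qquad dk=k(1-k)\,dc.$$
With $\theta=\exp(c_{s_0})-1\ge0$, the solution is
$$k_{s_0}(t)=\frac{(1+\theta)k_0(t)}{1+\theta k_0(t)}. \tag{S9}$$
By continuity, this holds almost surely for all $t\in[t_0,T]$.

Let $L_\vartheta(t)=\log\{1+\vartheta k_0(t)\}$ for $\vartheta>-1$. Let $\mathcal V$ be the deterministic finite-dimensional space of functions on $[t_0,T]$ spanned by $1$ and the components of $\beta(\cdot,0)$ and $\beta(\cdot,s_0)$. We claim that, on $\{\theta>0\}$,
$$L_\theta-L_{\tilde\theta}\in\mathcal V\quad\text{for a random variable }\tilde\theta\in(-1,\theta). \tag{S10}$$
Write $\eta_s(t)=\eta\{t,s,W(s)\}$. In model (2), differentiating (S9) in $t$ gives
$$\frac{e^{\eta_{s_0}(t)}}{X_{s_0}}=\frac{e^{\eta_0(t)}}{X_0}\,\frac{1+\theta}{\{1+\theta k_0(t)\}^2},$$
so (S10) holds with $\tilde\theta=0$. In model (3),
$$e^{\eta_{s_0}(t)}=e^{\eta_{s_0}(T)}-X_{s_0}k_{s_0}(t)=e^{\eta_{s_0}(T)}\,\frac{1+\tilde\theta k_0(t)}{1+\theta k_0(t)},$$
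where $\tilde\theta=\theta-(1+\theta)X_{s_0}e^{-\eta_{s_0}(T)}<\theta$. Positivity at $t=t_0$ gives $\tilde\theta>-1$. This proves (S10).

The function $k_0$ is determined by $W(0)$ and maps $[t_0,T]$ onto $[0,1]$. The functions $L_\vartheta$, $\vartheta\ne0$, are linearly independent, because the derivatives $\vartheta/(1+\vartheta k)$ have distinct poles in $k$. The intersection of their span with $\mathcal V$ is finite-dimensional, so its elements involve only finitely many of the $L_\vartheta$. For a given value of $W(0)$, only finitely many $\theta>0$ can therefore satisfy (S10). Since (S10) is a Borel condition on $(W(0),\theta,\tilde\theta)$, the conditional law of $c_{s_0}$ given $W(0)$ is almost surely supported on a finite set.

**Step 6: the clock cannot advance.** For $\delta>0$, let
$$\Omega_\delta=\big[P^*\{0<c_{s_0}<\delta\mid W(0)\}=0\big]\in\mathcal H_0.$$
By Step 5, $P^*(\Omega_\delta)\to1$ as $\delta\downarrow0$. Define the stopping times $S_u=s_0\wedge\inf\{s:c_s\ge u\}$. For $0<\varepsilon<\delta$, let $F=\Omega_\delta\cap\{c_{s_0}\ge\varepsilon\}$. This event belongs to $\mathcal H_{S_\varepsilon}$, and almost surely on $F$ we have $c_{S_\varepsilon}=\varepsilon$ and $c_{S_\delta}=\delta$.

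The function
$$v_n(u)=\{(1+1/n)e^{\delta-u}-1\}^{-1},\qquad 0\le u\le\delta,$$
solves $v_n'=v_n+v_n^2$ with $v_n(\delta)=n$. By (S1), the process $X$ has drift $-X\,dc$, and its quadratic variation is $2X\,dc$. Itô's formula therefore shows that $\exp\{-X_sv_n(c_s)\}$, stopped at $S_\delta$, is a bounded martingale. Optional stopping gives
$$E^*\big\{1_F\exp(-nX_{S_\delta})\big\}=E^*\big[1_F\exp\{-X_{S_\varepsilon}v_n(\varepsilon)\}\big]\ge E^*\Big\{1_F\exp\Big(-\frac{X_{S_\varepsilon}}{e^{\delta-\varepsilon}-1}\Big)\Big\}.$$
The left side tends to zero as $n\to\infty$, because $X_{S_\delta}>0$. Hence $P^*(F)=0$.

Letting first $\varepsilon\downarrow0$ and then $\delta\downarrow0$ gives $c_{s_0}=0$ almost surely. Thus $\langle X\rangle_{s_0}=0$, and (S1) gives $X_{s_0}(t_0)=X_0(t_0)$. Since $s_0<t_0<T$ were arbitrary, Lemma 1 completes the proof. ∎

### D. Proof of Theorem 2

**Proof of (ii).** Put $\zeta=\kappa\mu/x$. The expectation in (6) equals
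$$G_{\kappa\mu}(x)=\frac{\zeta^\kappa}{\Gamma(\kappa)}\int_0^1(1-u)^\mu u^{\kappa-1}e^{-\zeta u}\,du. \tag{S11}$$
This gives the hypergeometric expression in (6) and analyticity on $(0,\infty)$. It also shows that $x^\kappa G_{\kappa\mu}(x)$ has a positive finite limit as $x\to\infty$.

For smoothness at zero, split $(1-u)_+^\mu$ into a smooth function supported in $[0,1/2]$ and a function supported in $[1/4,1]$. The first part contributes a smooth function of $x\ge0$, because $V$ has all moments. By (S11), the contribution of the second part tends to zero with all its derivatives as $x\downarrow0$. Hence $G_{\kappa\mu}$ is smooth on $[0,\infty)$, with $G_{\kappa\mu}(0)=1$ and $G_{\kappa\mu}'(0)=-E(V)=-1$. It is the survival function of $\mu R/V$, where $R$ is an independent $\mathrm{Beta}(1,\mu)$ variable. This ratio has a positive density, so $G_{\kappa\mu}'<0$.

Set
$$\theta=\frac2{\kappa\mu},\qquad\nu=\frac{1+\kappa-\mu}{\kappa\mu}, \tag{S12}$$
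and let $D=x\,d/dx$. Kummer's equation for ${}_1F_1$ transforms into $(D+\kappa)(D-\mu)G=\kappa\mu G'$ for $G=G_{\kappa\mu}$. Equivalently,
$$\tfrac12\theta x^2G''+(\nu x-1)G'=G. \tag{S13}$$

By a deterministic time change, we may take $\Lambda_0(s)=s$ in (7). Start from $Z(0)=z$, and put
$$x(u)=\Big(t-\int_0^ue^{-\xi(r)}\,dr\Big)e^{\xi(u)}.$$
The drift of $\xi$ is $\nu-\theta/2$, so $dx=(\nu x-1)\,du+\theta^{1/2}x\,dB$. The process $x$ first reaches zero at $u=U(t)$. By (S13), the process $e^{-u}G_{\kappa\mu}\{x(u)\}$, stopped at $U(t)$, is a bounded martingale. With the convention $e^{-\infty}=0$, it follows that
$$G_{\kappa\mu}(tz)=E\{e^{-U(t)}\}=P(\tau>t).$$
The killed process $Z$ is obtained from the strong Markov process $e^\xi$, killed at $\mathcal E$, by inverting a continuous additive functional. It is therefore a time-homogeneous Markov process, and (8) follows.

If the model were static, $Z(s)$ would equal the smooth function $G_{\kappa\mu}^{-1}\{\pi_0(T)/\pi_0(s)\}/(T-s)$ before $\tau\wedge T$. This is impossible, because $Z$ has positive quadratic variation.

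**Proof of (i).** Define
$$f(x)=\frac{x^2G''(x)}{2G'(x)},\qquad q(x)=\frac{G(x)}{G'(x)}.$$
These functions are smooth on $[0,\infty)$ and analytic on $(0,\infty)$, with $f(0)=f'(0)=0$ and $q(0)=-1$. A positive, strictly decreasing function on $[0,\infty)$ is not affine, so $f\not\equiv0$. Consequently, for every $z>0$, the functions $y$ and $f(zy)$ are linearly independent on every interval $0\le y\le L$.

We shall use the following observation twice:
$$\text{if }f=f_kx^k\text{ and }q=-1+q_1x+q_kx^k,\text{ with }k\ge2\text{ and }f_k\ne0,\text{ then }q\equiv-1. \tag{S14}$$
Indeed, the definitions give $q'=1-2fq/x^2$. Comparing coefficients of $x^{2k-2}$ yields $q_k=0$. Comparing those of $x^{k-1}$ then yields $q_1=0$.

**Step 1: the drift equation.** By Lemma 1, $Z(s)=G^{-1}\{\pi_s(T)\}/\Lambda(T,s)$ is a continuous $P^*$-semimartingale on $[0,T)$. Write
$$dZ=Z(b\,dA+dM),\qquad d\langle M\rangle=a\,dA,\qquad ds=a_0\,dA.$$
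Let $h(x)=xG'(x)/G(x)$ and $\tilde b=b-a\,h\{\Lambda(T,s)Z\}$. By (S1) and Itô's formula, almost surely and for $dA$-almost every $s$, the expression
$$\frac{\tfrac12ax^2G''(x)+\{\tilde bx+a_0Z\,\partial_s\Lambda(t,s)\}G'(x)}{G(x)},\qquad x=\Lambda(t,s)Z,$$
does not depend on $t\in(s,T)$.

Let $\ell(s)=\partial_t\Lambda(t,s)|_{t=s}>0$. Since $\Lambda(s,s)=0$, we have $\partial_s\Lambda(t,s)|_{t=s}=-\ell(s)$. Letting $t\downarrow s$ shows that the expression equals $a_0Z\ell$. Define the deterministic smooth function $\psi_s$ by $\psi_s\{\Lambda(t,s)\}=\partial_s\Lambda(t,s)$. Multiplication by $G/(ZG')$ gives
$$\frac aZf(Zy)+\tilde by+a_0\psi_s(y)=a_0\ell\,q(Zy),\qquad0\le y\le\Lambda(T,s). \tag{S15}$$
If $a_0=0$, linear independence gives $a=\tilde b=0$, and hence $b=0$. The drift and quadratic variation of $Z$ are therefore absolutely continuous. From now on we take $A(s)=s$ and $a_0=1$.

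**Step 2: the equation for the link.** Since the model is not static, $a>0$ on a set of positive $P^*\otimes ds$ measure. Apply Lemma 2 to $Z$ and the $3\times3$ determinants obtained by evaluating
$$\Lambda(t,s),\qquad f\{z\Lambda(t,s)\},\qquad\partial_s\Lambda(t,s)-\ell(s)q\{z\Lambda(t,s)\}$$
at rational values of $t$. By (S15), these determinants vanish at $z=Z(s)$.

Fix an outcome and a time $s$ at which $a>0$ and both (S15) and the conclusion of Lemma 2 hold. The determinants vanish for $z$ near $Z(s)$, and hence, by analyticity, for all $z>0$. There are therefore unique functions $\theta(z)$ and $\omega(z)$ such that
$$q(zy)-\theta(z)f(zy)-\omega(z)y=\psi_s(y)/\ell(s),\qquad z>0,\quad0\le y\le\Lambda(T,s).$$
They are analytic by Cramer's rule. By (S15), $\theta\{Z(s)\}=a/\{\ell(s)Z(s)\}>0$.

Put $\bar f=x^2f''$ and $\bar q=x^2q''$. Applying first $y^2\partial_y^2$ and then $z\partial_z$ gives
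$$D\bar q(x)-\theta(z)D\bar f(x)-z\theta'(z)\bar f(x)=0. \tag{S16}$$
For each $z$, this holds for small $x>0$ and hence for all $x>0$.

Suppose that $\theta$ is not constant. Differentiating (S16) in $z$ at a point where $\theta'\ne0$ shows that $D\bar f=k\bar f$ for a constant $k$. Thus $f''$ is a nonzero multiple of $x^{k-2}$, and smoothness at zero makes $k$ an integer with $k\ge2$. By (S16) and $\bar q(0)=0$, the function $\bar q$ is also a multiple of $x^k$. Now (S14) gives $q\equiv-1$, that is, $G(x)=e^{-x}$. The model then has the form (3), with covariates $(1,\log Z)$ and coefficients $(\log\Lambda,1)$. By Section C it is static, which is a contradiction.

Hence $\theta$ is a positive constant. Equation (S16) gives $\bar q=\theta\bar f$, so that
$$q(x)=\theta f(x)+\nu x-1 \tag{S17}$$
for some real $\nu$. This is equation (S13).

The quadratic $\tfrac12\theta n(n-1)+\nu n-1$ in $n$ has one positive root $\mu$ and one negative root $-\kappa$, and these satisfy (S12). Both $G$ and $G_{\kappa\mu}$ thus solve (S13). Their Wronskian is $Cx^{\mu-\kappa-1}e^{-\kappa\mu/x}$ for a constant $C$. If $C\ne0$, then $(G/G_{\kappa\mu})'$ is asymptotic to a nonzero multiple of $x^{\kappa+\mu-1}$ as $x\to\infty$, and $|G|$ grows like $x^\mu$. Since $G$ is bounded, $C=0$. The common value at zero then gives $G=G_{\kappa\mu}$.

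**Step 3: the baseline.** We first show that $Z(s)$ is not $P^*$-almost surely constant for any $s<T$. Otherwise $X_s(t)$ is nonrandom for $t\in[s,T]$, and by Lemma 1 so is $X_0(t)$. Since $Z(0)$ is nondegenerate, there are then $z_1\ne z_2$ such that $G(z_1y)/G(z_2y)$ is constant on an interval. By analyticity and the limit as $y\downarrow0$, this ratio equals one everywhere. That contradicts $G'<0$.

Substituting (S17) into (S15) gives
$$\Big(\frac aZ-\theta\ell\Big)f(Zy)+(\tilde b-\nu\ell Z)y+\psi_s(y)+\ell=0. \tag{S18}$$
By Fubini's theorem, for almost every $s$ this holds $P^*$-almost surely, and hence for at least two distinct values $z_1,z_2$ of $Z(s)$.

Suppose that $\psi_s$ is not affine for such an $s$. Then $f''(z_1y)$ and $f''(z_2y)$ are both nonzero multiples of $\psi_s''(y)$. By analyticity, there are $\rho\in(0,1)$ and $C\ne0$ such that $f''(\rho x)=Cf''(x)$ for all $x>0$. Iterating this identity shows that $f''$ does not vanish to infinite order at zero. If its leading Taylor term has degree $j$, then $C=\rho^j$. The function $f''(x)/x^j$ is therefore invariant under $x\mapsto\rho x$. It has a limit at zero, so it is constant. Thus $f=f_kx^k$ with $k=j+2$ and $f_k\ne0$. Equation (S17) then gives $q_k=\theta f_k\ne0$, contradicting (S14).

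Hence $\psi_s$ is affine for almost every $s$. This means that $\partial_s\log\partial_t\Lambda(t,s)$ does not depend on $t$, first for almost every $s$ and then, by continuity, for every $s<T$. Integration gives
$$\Lambda(t,s)=m(s)\{\Lambda_0(t)-\Lambda_0(s)\},\qquad\Lambda_0=\Lambda(\cdot,0),\qquad m=\ell/\Lambda_0'.$$

**Step 4: the risk score.** Replace $Z$ by $mZ$ and $\Lambda$ by $\Lambda/m$, and measure time by $\Lambda_0$. Then $\Lambda(t,s)=t-s$, $\ell=1$ and $\psi_s=-1$. Equation (S18) and linear independence give $a=\theta Z$ and $\tilde b=\nu Z$. Under $P^*$, therefore,
$$dZ=\big[\nu+\theta h\{(T-s)Z\}\big]Z^2\,ds+\theta^{1/2}Z^{3/2}\,dB^*$$
for a Brownian motion $B^*$. The coefficients are locally Lipschitz on $[0,T)\times(0,\infty)$, and $Z$ stays in $(0,\infty)$. Its law under $P^*$ is thus determined by its initial law, which is the $P$-law of $Z(0)$ reweighted by $G\{TZ(0)\}$.

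For $s<T$ and any nonnegative measurable functional $R$ of the path of $Z$ on $[0,s]$,
$$E\{Y(s)R\}=E[G\{TZ(0)\}]\;E^*\big[R/G\{(T-s)Z(s)\}\big].$$
The $P$-law of the killed process on $[0,T)$ is therefore determined by $\kappa$, $\mu$ and the law of $Z(0)$. By part (ii), model (7) with the same initial law satisfies all the hypotheses of part (i) with the same link and baseline. The two laws coincide. ∎

## References

Ahn, D.-H. & Gao, B. (1999). A parametric nonlinear model of term structure dynamics. *Rev. Financ. Stud.* **12**, 721–762.

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* **93**, 252–268.

Bayraktar, E., Chen, L. & Poor, H. V. (2005). Consistency problems for jump-diffusion models. *Appl. Math. Finance* **12**, 101–119.

Björk, T. & Christensen, B. J. (1999). Interest rate dynamics and consistent forward rate curves. *Math. Finance* **9**, 323–348.

Cox, J. C., Ingersoll, J. E. & Ross, S. A. (1985). A theory of the term structure of interest rates. *Econometrica* **53**, 385–407.

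Dabrowska, D. M. & Doksum, K. A. (1988). Estimation and testing in a two-sample generalized odds-rate model. *J. Am. Statist. Assoc.* **83**, 744–749.

Duffie, D. & Kan, R. (1996). A yield-factor model of interest rates. *Math. Finance* **6**, 379–406.

Filipović, D. (1999). A note on the Nelson–Siegel family. *Math. Finance* **9**, 349–359.

Filipović, D. (2000). Exponential-polynomial families and the term structure of interest rates. *Bernoulli* **6**, 1081–1107.

Filipović, D. (2001). A general characterization of one factor affine term structure models. *Finance Stoch.* **5**, 389–412.

Filipović, D. & Teichmann, J. (2003). Existence of invariant manifolds for stochastic equations in infinite dimension. *J. Funct. Anal.* **197**, 398–432.

Geman, H., El Karoui, N. & Rochet, J.-C. (1995). Changes of numéraire, changes of probability measure and option pricing. *J. Appl. Prob.* **32**, 443–458.

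Heath, D., Jarrow, R. & Morton, A. (1992). Bond pricing and the term structure of interest rates: a new methodology for contingent claims valuation. *Econometrica* **60**, 77–105.

Jewell, N. P. & Nielsen, J. P. (1993). A framework for consistent prediction rules based on markers. *Biometrika* **80**, 153–164.

Krühner, P. & Xu, S. (2023). Statistically consistent term structures have affine geometry. arXiv:2308.02246.

Lamperti, J. (1972). Semi-stable Markov processes. I. *Z. Wahrsch. verw. Geb.* **22**, 205–225.

Li, W., Li, L. & Astor, B. C. (2023). A comparison of two approaches to dynamic prediction: joint modeling and landmark modeling. *Stat. Med.* **42**, 2101–2115.

Maziarz, M., Heagerty, P., Cai, T. & Zheng, Y. (2017). On longitudinal prediction with time-to-event outcome: comparison of modeling options. *Biometrics* **73**, 83–93.

Nicolaie, M. A., Van Houwelingen, J. C., De Witte, T. M. & Putter, H. (2013). Dynamic pseudo-observations: a robust approach to dynamic prediction in competing risks. *Biometrics* **69**, 1043–1052.

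Protter, P. E. (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Berlin: Springer.

Putter, H. & Van Houwelingen, H. C. (2017). Understanding landmarking and its relation with time-dependent Cox regression. *Stat. Biosci.* **9**, 489–503.

Putter, H. & Van Houwelingen, H. C. (2022). Landmarking 2.0: bridging the gap between joint models and landmarking. *Stat. Med.* **41**, 1901–1917.

Revuz, D. & Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin: Springer.

Sandqvist, O. L. (2026). Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605.

Suresh, K., Taylor, J. M. G., Spratt, D. E., Daignault, S. & Tsodikov, A. (2017). Comparison of joint modeling and landmarking for dynamic prediction under an illness-death model. *Biometr. J.* **59**, 1277–1300.

Van Houwelingen, H. C. (2007). Dynamic prediction by landmarking in event history analysis. *Scand. J. Statist.* **34**, 70–85.

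Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Am. Math. Soc.* **9**, 1051–1094.

Yor, M. (1992). Sur les lois des fonctionnelles exponentielles du mouvement brownien, considérées en certains instants aléatoires. *C. R. Acad. Sci. Paris Sér. I* **314**, 951–956.

Zheng, Y. & Heagerty, P. J. (2005). Partly conditional survival models for longitudinal data. *Biometrics* **61**, 379–391.

Zhu, Y., Li, L. & Huang, X. (2019). Landmark linear transformation model for dynamic prediction with application to a longitudinal cohort study of chronic disease. *J. R. Statist. Soc.* C **68**, 771–791.
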